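# Multicalibration as Collaborative Filtering: Optimal Rates by Spectral Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial-time forecaster that is multicalibrated at the optimal rate with respect to linear and kernel classes. We treat contexts as "users" and forecast values as "objects", and estimate one operator between them with a smoothed trace norm. For a linear class of dimension $d$, the error after $T$ adversarial rounds is $O(\sqrt{dT}+T^{2/3})$, whereas the best efficient methods known to us give $\tilde O(d^{1/3}T^{2/3})$. We then prove a lower bound that matches up to a constant factor once $d$ exceeds a constant times $\log^3T$. Finally, we show that neither swap multicalibration nor polynomially many calls to a linear optimization oracle can give this rate.

## 1. Introduction

Probability forecasts are *calibrated* if the average outcome is close to $p$ on the rounds where $p$ was announced. They are *multicalibrated* (Hébert-Johnson et al., 2018) if this remains true when the rounds are weighted by any function from a given class. A hospital that predicts readmission, for example, wants a stated risk of 30% to be accurate within every group of patients that its records can describe.

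Several methods achieve this when the data arrive online and may be adversarial. For a finite class, the cumulative $\ell_1$ error can be held to $\tilde O(T^{2/3})$ by keeping weights for each function (Gupta et al., 2022; Noarov et al., 2025; Ghuge et al., 2025), and this exponent is optimal (Collina et al., 2026a). The basic infinite class is that of bounded linear functions of $d$ attributes. Enumerating a net of it gives error $O(\sqrt{dT}+T^{2/3})$, but takes time exponential in $d$.

Garg et al. (2024) gave an efficient forecaster for this class and asked whether efficient methods could reach the rates of enumeration. Luo et al. (2025) answered the question as far as $T$ is concerned. Their squared error is $\tilde O(d^{2/3}T^{1/3})$, and hence their $\ell_1$ error is $\tilde O(d^{1/3}T^{2/3})$. Hu et al. (2025) extended this approach to other classes.

These efficient methods, however, fit a separate model for each forecast value. The dimension is therefore multiplied by the number of values, and accuracy $\varepsilon$ takes about $d/\varepsilon^3$ rounds, where enumeration takes $d/\varepsilon^2+1/\varepsilon^3$. To our knowledge it has remained open whether efficiency must cost this factor.

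Our main contribution is to show that it need not. We use the framework that Abernethy et al. (2009) developed for collaborative filtering. They represent a function of a user and an object as an operator between two Hilbert spaces, penalize its singular values, and reduce the computation to the span of the data. With an attribute kernel on one side and a Dirac kernel on the other, the Hilbert–Schmidt norm yields independent tasks, while the trace norm couples them. We let the tasks be the forecast values. Every multicalibration test is then an operator of rank one, and a smoothed trace norm makes the two dimensions add.

We also prove that the resulting rate is optimal, and that the two usual routes to efficient multicalibration cannot reach it.

Section 2 casts the problem as operator estimation, and Section 3 relates it to existing methods. Section 4 states the upper and lower bounds. Section 5 presents the forecaster and its extension to several kernels. The remaining proofs are in the appendices.

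## 2. Multicalibration with spectral regularization

We first define the forecasting problem, and then the two terms of the objective that our forecaster minimizes.

### 2.1 A general formulation

Let $\mathcal X$ be a real Hilbert space of dimension $d\le\infty$, and let $\mathcal D$ be a subset of its unit ball. In round $t=1,\dots,T$, with $T\ge2$, the adversary reveals a context $x_t\in\mathcal D$ and the forecaster chooses a distribution $\pi_t$ on $[0,1]$. Knowing $\pi_t$ and the past, the adversary chooses an outcome $z_t\in[0,1]$. The forecast $p_t$ is then drawn from $\pi_t$, and both are revealed. We write $r_t=z_t-p_t$.

Let $n_p$ be the number of rounds with $p_t=p$, and let $S_p(c)=\sum_{t:p_t=p}c(x_t)r_t$. For a class $\mathcal C$ of functions from $\mathcal D$ to $[-1,1]$, the $\ell_1$, squared and swap errors are

$$E_1=\sup_{c\in\mathcal C}\sum_p|S_p(c)|,\qquad E_2=\sup_{c\in\mathcal C}\sum_p\frac{S_p(c)^2}{n_p},\qquad E_1^{\rm sw}=\sum_p\sup_{c\in\mathcal C}|S_p(c)|.$$

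The sums run over the values announced. We have $E_1\le E_1^{\rm sw}$ and $E_1^2\le TE_2$. Unless stated otherwise, the class is

$$\mathcal C_B=\{x\mapsto\langle\theta,x\rangle:\ \|\theta\|\le B,\ |\langle\theta,x\rangle|\le1\text{ for all }x\in\mathcal D\}.$$

### 2.2 Data fitting term

Our forecasts lie in the grid $P=\{0,1/m,\dots,1\}$. We give $P$ the Dirac kernel, that is, we represent its points by the orthonormal basis $(e_p)$ of $\mathcal Y=\mathbb R^P$. Write $x\otimes y$ for the operator $v\mapsto\langle y,v\rangle x$. The past is summarized by the *residual operator*

$$M=\sum_t r_t\,x_t\otimes e_{p_t}.$$

An operator $F:\mathcal Y\to\mathcal X$ defines a test $\langle x,Fe_p\rangle$, whose correlation with the residuals is $\langle M,F\rangle=\operatorname{tr}M^*F$. The error $E_1$ is the largest such correlation over the rank-one operators $\theta\otimes g$, where $\theta$ represents a function in $\mathcal C_B$ and $g\in\{\pm1\}^P$.

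### 2.3 Regularization term

Given positive definite operators $A$ on $\mathcal X$ and $N$ on $\mathcal Y$, we use

$$\Omega(F)=\sum_i s\big(\sigma_i(A^{1/2}FN^{1/2})\big),\qquad s(\sigma)=\max_{0\le\tau<1}\Big\{\sigma\tau+\tfrac12\log(1-\tau^2)\Big\},$$

where the $\sigma_i$ are singular values. This is a spectral penalty in the sense of Abernethy et al. (2009), for the kernels $\langle x,A^{-1}x'\rangle$ and $\langle e_p,N^{-1}e_{p'}\rangle$. The function $s$ behaves like $\sigma^2/2$ near zero and like $\sigma$ at infinity, so $\Omega$ is a smoothed trace norm. Both kernels will be adapted to the data.

### 2.4 Operator inference

In each round the forecaster responds to a test that solves

$$\min_F\ -\langle M,F\rangle+\Omega(F).\tag{1}$$

For this problem the representer theorem of Abernethy et al. (2009) takes an explicit form.

**Proposition 1.** *Suppose that*
$$H=\begin{pmatrix}A&-M\\-M^*&N\end{pmatrix}$$
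*is positive definite on $\mathcal X\oplus\mathcal Y$. Then the upper right block of $H^{-1}$ solves (1). Suppose also that $M$ and $A-\rho^{-1}I$ have their ranges in a finite-dimensional subspace $\mathcal X'$, for some $\rho>0$. Then this solution lies in $\mathcal X'\otimes\mathcal Y$ and depends only on the restriction of $H$ to $\mathcal X'\oplus\mathcal Y$.*

**Proof.** Put $R=A^{-1/2}MN^{-1/2}$ and $G=A^{1/2}FN^{1/2}$. Since $H\succ0$, the singular values $\tau_i$ of $R$ are below one. Von Neumann's trace inequality and the definition of $s$ give
$$\langle M,F\rangle-\Omega(F)\le\sum_i\big[\tau_i\sigma_i(G)-s(\sigma_i(G))\big]\le-\tfrac12\sum_i\log(1-\tau_i^2).$$
Equality holds for $G=R(I-R^*R)^{-1}$, and block inversion identifies the corresponding $F$. For the second claim, $H$ is the direct sum of its restriction to $\mathcal X'\oplus\mathcal Y$ and of $\rho^{-1}I$. ∎

## 3. Examples and related approaches

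Different choices of kernel and penalty recover several existing settings.

### 3.1 Linear classes

Let $\mathcal D$ be a bounded set spanning $\mathbb R^d$. By John's theorem there are coordinates in which $\mathcal D$ lies in the unit ball and every linear function bounded by one on $\mathcal D$ has $\|\theta\|\le\sqrt d$. So $B=\sqrt d$ covers the whole class of bounded linear functions. Examples include additive models and bounded polynomials of fixed degree. If these coordinates are unknown, a crude bound $B$ will cost only a logarithmic factor.

### 3.2 Independent tasks

The swap error of Gopalan et al. (2023) allows a different function for each forecast value, so its tests can have full rank. The forecasters of Garg et al. (2024), Luo et al. (2025) and Hu et al. (2025) control this larger error. Forecasting with a product kernel (Vovk, 2007; Dwork et al., 2025) controls the Hilbert–Schmidt norm $\|M\|_2$. This too bounds the swap error, since $E_1^{\rm sw}\le B\sqrt{m+1}\,\|M\|_2$.

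Ghuge et al. (2025) do work with the products $c(x)g(p)$. They either enumerate the class or assume an oracle that evaluates the multicalibration error.

### 3.3 Matrix completion

With a Dirac kernel on the contexts as well, the extreme tests are rank-one sign matrices. Hazan et al. (2012) showed how to learn such matrices online at a cost governed by the sum of the two dimensions. Christiano (2014) sharpened this with a log-determinant regularizer, and Herbster et al. (2020) added kernels. These are the techniques closest to ours. Their regret grows like $\sqrt T$, while the bound on $E_2$ needs a logarithmic guarantee.

We also borrow three standard devices:

- rank-one log-determinant projections (Davis et al., 2007);
- randomization between adjacent forecasts (Foster, 1999);
- choosing forecasts so as to keep a test supermartingale small (Vovk et al., 2005).

## 4. Optimal rates

We state the guarantees of the forecaster first, and then the lower bounds.

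### 4.1 Upper bounds

Let $d_B=B^2$ if $B^2\le d$, and $d_B=d\log(eB^2/d)$ otherwise. The next two results are proved in Appendix A.

**Theorem 2.** *The forecaster of Section 5 can be tuned from $T$, $B$ and $d$ so that, against every adversary and for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$E_1\le\sqrt{24\,T\big(d_B+3T^{1/3}+\log(1/\delta)\big)}.$$
*A second tuning gives, with the same probability,*
$$E_2=O\big(d_B+T^{1/3}\log^{2/3}T+\log(1/\delta)\big).$$
*Round $t$ takes $O((d+T^{1/3})^2)$ arithmetic operations. In kernel form it takes $t$ kernel evaluations and $O((t+T^{1/3})^2)$ operations.*

The tuning does not involve $\delta$, so the same rates hold in expectation. For $B^2=d=T^{1/3}$, for example, the $\ell_1$ error falls from about $T^{7/9}$ to $T^{2/3}$.

**Corollary 3.** *Let $d<\infty$ and $B=\sqrt d$. From $O\big((d+\log(1/\delta))/\varepsilon^2+1/\varepsilon^3\big)$ independent copies of $(x,z)$, one can compute in polynomial time a randomized predictor $\hat p$ such that, with probability at least $1-\delta$,*
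$$\sup_{c\in\mathcal C_B}\sum_p\Big|\mathbb E\big[c(x)(z-p)\mathbf 1\{\hat p(x)=p\}\big]\Big|\le\varepsilon.$$

### 4.2 Lower bounds

The next theorem, proved in Appendix B, places no limit on computation.

**Theorem 4.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\log^3T\le d\le T$ and $B=\sqrt d$. For each of the bounds*
$$\text{(a)}\quad\mathbb E E_1\ge c_0\big(\sqrt{dT}+T^{2/3}\big),\qquad\qquad\text{(b)}\quad\mathbb E E_1^{\rm sw}\ge c_0\,d^{1/3}T^{2/3},$$
*there is a set $\mathcal D\subset\mathbb R^d$ on which every forecaster satisfies the bound for some i.i.d. data.*

In this range the minimax $\ell_1$ error is therefore $\Theta(\sqrt{dT}+T^{2/3})$. Part (a) also gives $\mathbb EE_2\ge c_0^2(d+T^{1/3})$. Part (b) shows that no bound on the swap error can yield Theorem 2.

The proof builds on Collina et al. (2026b), who combine a staircase of unknown means with a small family of functions that approximates thresholds. We change the test so that no logarithm is lost.

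One may also hope to obtain the rate by a general reduction to empirical risk minimization. The following result, proved in Appendix C, rules this out even when the contexts are known in advance. We identify a function with its vector of values in the $T$ rounds. A *linear optimization oracle* receives $a\in\mathbb R^T$ and returns a maximizer of $\langle a,c\rangle$ over the class.

**Theorem 5.** *Let $Q\ge1$ and $4\log(2QT)\le d\le T$. There is a family of classes $\mathcal C\subset[-1,1]^T$, each equipped with a linear optimization oracle, such that:*

1. *a forecaster that knows $\mathcal C$ can guarantee $\mathbb EE_1=O(\sqrt{dT}+T^{2/3})$;*
2. *every forecaster that accesses $\mathcal C$ only through $Q$ oracle calls has, for some $\mathcal C$ in the family and some independent outcomes,*
$$\mathbb EE_1\ge\frac1{80}\Big(\frac{d}{4\log(2QT)}\Big)^{1/3}T^{2/3}-1.$$

## 5. Algorithms

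We now describe the forecaster, analyze it through the determinant of $H$, and extend it to several kernels.

### 5.1 The forecaster

The parameters are $m\ge1$ and $\rho,\lambda>0$. We regard $x_t$ and $e_p$ as elements of $\mathcal X\oplus\mathcal Y$, and start from $H_0=\operatorname{diag}(\rho^{-1}I,6\lambda I)$. Round $t$ has four steps.

1. **Adapt the kernel.** Let $b=\langle x_t,H_{t-1}^{-1}x_t\rangle$ and $\alpha_t=1-1/\max(b,1)$. Set $H_t'=H_{t-1}+\alpha_t\,x_t\otimes x_t$.
2. **Evaluate the test.** For $p\in P$, let $f_p=\langle x_t,H_t'^{-1}e_p\rangle$ and $h_p=f_p/(1+6f_p^2+25f_p^4)$.
3. **Forecast.** If $h_0\le0$, announce $0$. Otherwise, if $h_1\ge0$, announce $1$. Otherwise find adjacent $p<p'$ with $h_p>0\ge h_{p'}$, and randomize between them so that $\mathbb Eh_{p_t}=0$.
4. **Update.** With $e=e_{p_t}$, set $H_t=H_t'+6\,e\otimes e-r_t(x_t\otimes e+e\otimes x_t)$.

The operators $H_t$ and $H'_t$ have the form in Proposition 1, with
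$$A=\rho^{-1}I+\sum_i\alpha_i\,x_i\otimes x_i,\qquad N=6\operatorname{diag}(\lambda+n_p).$$
Step 2 therefore evaluates the solution of (1) at the current context.

**Computational complexity.** Steps 1 and 4 have rank at most two, so the Woodbury formula updates the inverse in $O((d+m)^2)$ operations. With a kernel, Proposition 1 lets us work in the span of $x_1,\dots,x_t$. An incremental Cholesky factorization of the Gram matrix supplies orthonormal coordinates, and each new coordinate adds a diagonal entry $\rho$ to the inverse. Round $t$ then takes $O((t+m)^2)$ operations.

### 5.2 Analysis

All determinants below are taken on $\operatorname{span}(x_1,\dots,x_T)\oplus\mathcal Y$.

**Lemma 6.** *The operators $H'_t$ and $H_t$ are positive definite, and $\det H'_t/\det H_{t-1}=1/(1-\alpha_t)$. The ratio $\Delta_t=\det H_t/\det H_t'$ satisfies*
$$\Delta_t^{-1}\le1+2r_th_{p_t}-h_{p_t}^2.\tag{2}$$

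**Proof.** We argue by induction and drop the indices $t$ and $p_t$. The first ratio is $1+\alpha b=\max(b,1)=1/(1-\alpha)$. Also
$$a:=\langle x,H'^{-1}x\rangle=\frac b{1+\alpha b}\le1,$$
so $x\otimes x\preceq H'$. The increment in Step 4 equals
$$6\,(e-rx/6)\otimes(e-rx/6)-\tfrac{r^2}6\,x\otimes x\ \succeq\ -\tfrac16H',$$
which proves positivity.

Let $w=\langle e,H'^{-1}e\rangle$. By Cauchy–Schwarz, $f^2\le aw\le w$. Sylvester's determinant identity gives
$$\Delta=\det\left[I+\begin{pmatrix}a&f\\f&w\end{pmatrix}\begin{pmatrix}0&-r\\-r&6\end{pmatrix}\right]=(1-rf)^2+(6-r^2a)w\ge1-2rf+5f^2.$$
Put $u=1+5f^2>2|f|$ and $\gamma=u^2-4f^2=1+6f^2+25f^4$, so that $h=f/\gamma$. Since $\gamma\ge u+f^2\ge1$,
$$\frac1\Delta\le\frac{u+2rf}{u^2-4r^2f^2}\le\frac{u+2rf}\gamma\le1-\frac{f^2}\gamma+2rh\le1-h^2+2rh.\qquad∎$$

The next result separates the cost of the contexts from the cost of the grid. Put $\bar\alpha=\sum_t\alpha_t$ and
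$$V=(m+1)\log\Big(1+\frac T{\lambda(m+1)}\Big)+\frac T{4m^2}+\log\frac1\delta.$$

**Proposition 7.** *Every $c\in\mathcal C_B$ satisfies*
$$\sum_{p\in P}\frac{S_p(c)^2}{\lambda+n_p}\le6\Big(\frac{B^2}\rho+\bar\alpha\Big).\tag{3}$$
*With probability at least $1-\delta$,*
$$\bar\alpha\le\log\det\Big(I+\rho\sum_t\alpha_t\,x_t\otimes x_t\Big)+V.\tag{4}$$

**Proof.** Let $\theta$ represent $c$, and put $g_p=S_p(c)/(6(\lambda+n_p))$. The quadratic form of $H_T$ at $(\theta,g)$ equals
$$\frac{\|\theta\|^2}\rho+\sum_t\alpha_tc(x_t)^2-\sum_p\frac{S_p(c)^2}{6(\lambda+n_p)}.$$
It is nonnegative, which gives (3).

We next claim that Step 3 guarantees, for every $z\in[0,1]$,
$$\mathbb E_{p\sim\pi_t}\big[2(z-p)h_p-h_p^2\big]\le\frac1{4m^2}.\tag{5}$$
In its first two cases $(z-p)h_p\le0$. In the third, $\mathbb Eh_p=0$, so we may replace $z$ by the midpoint $\bar p$ of the two forecasts. Then $2(\bar p-p)h_p-h_p^2\le(\bar p-p)^2=1/(4m^2)$.

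By (2), (5) and successive conditioning, $\mathbb E\prod_t\Delta_t^{-1}\le e^{T/(4m^2)}$. By Markov's inequality, with probability at least $1-\delta$,
$$-\sum_t\log\Delta_t\le\frac T{4m^2}+\log\frac1\delta.\tag{6}$$

Finally, Lemma 6 and Fischer's inequality $\det H_T\le\det A\,\det N$ give
$$\begin{aligned}\bar\alpha&\le-\sum_t\log(1-\alpha_t)=\log\frac{\det H_T}{\det H_0}-\sum_t\log\Delta_t\\&\le\log\det(\rho A)+\sum_p\log\Big(1+\frac{n_p}\lambda\Big)-\sum_t\log\Delta_t.\end{aligned}$$
Concavity of the logarithm and (6) now give (4). ∎

Since $\alpha_t\le1$, the first term in (4) is at most $\log\det(I+\rho K)$, where $K$ is the Gram matrix of the contexts. For any kernel, the information gain is thus paid only once, whatever the size of the grid.

### 5.3 Several kernels

Suppose that we have $\kappa$ feature maps, each with its own class. We run one copy of Steps 1, 2 and 4 for each map, on a common grid. In Step 3 we use $\bar h_p=\sum_jw_jh_{j,p}$, where the weights $w_j\propto\prod_{i<t}\Delta_{j,i}^{-1}$ sum to one.

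**Proposition 8.** *The error bounds of Proposition 7 and Theorem 2 hold for all $\kappa$ classes at once, with $\log(\kappa/\delta)$ in place of $\log(1/\delta)$.*

**Proof.** By (2) and Jensen's inequality, $\sum_jw_j\Delta_{j,t}^{-1}\le1+2r_t\bar h_{p_t}-\bar h_{p_t}^2$. Inequality (5) applies to $\bar h$, so $\mathbb E\sum_j\prod_t\Delta_{j,t}^{-1}\le\kappa e^{T/(4m^2)}$. This gives (6) for all copies at once, with the stated change. The rest of the analysis is deterministic. ∎

A single function is the case $\mathcal X=\mathbb R$, $B=1$. A finite class therefore has $\mathbb EE_1=O(\sqrt{T\log|\mathcal C|}+T^{2/3})$. Applied to a net of a linear class, this is the enumeration bound quoted in the introduction.

## 6. Conclusions

Estimating a single spectrally regularized operator removes the gap between efficient and exhaustive multicalibration for linear classes. For $C_0\log^3T\le d\le T$, the minimax $\ell_1$ error is $\Theta(\sqrt{dT}+T^{2/3})$, and low-rank updates of one matrix attain it.

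Two questions remain. Our bounds on $E_2$ differ by a factor $\log^{2/3}T$ in the term that does not depend on $d$. We also do not determine the $\ell_1$ rate for smaller $d$. Some restriction on $d$ is natural, since plain calibration admits a rate below $T^{2/3}$ (Dagan et al., 2025).

## Appendix A. Proofs of Theorem 2 and Corollary 3

**Theorem 2.** Take $\rho=\frac12\max(1,B^2/d)$ and suppose that (4) holds.

If $B^2\le d$, the log-determinant in (4) is at most $\rho\bar\alpha=\bar\alpha/2$, so $\bar\alpha\le2V$. If $B^2>d$, it is at most
$$d\log(1+\rho\bar\alpha/d)\le d\log(2\rho)+d\log\big(1+\bar\alpha/(2d)\big)\le d\log(B^2/d)+\bar\alpha/2,$$
so $\bar\alpha\le2d\log(B^2/d)+2V$. In both cases (3) becomes
$$\sum_p\frac{S_p(c)^2}{\lambda+n_p}\le12(d_B+V)\qquad\text{for all }c\in\mathcal C_B.$$

For $E_1$, take $m=\lceil T^{1/3}\rceil$ and $\lambda=T/(m+1)$. Then $\sum_p(\lambda+n_p)=2T$ and $V\le3T^{1/3}+\log(1/\delta)$. Cauchy–Schwarz gives the claim.

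For $E_2$, take $m=\lceil(T/\log T)^{1/3}\rceil$ and $\lambda=1$. Since $1+n_p\le2n_p$ for every announced value, $E_2\le24(d_B+V)$.

The running times were established in Section 5.1. ∎

**Corollary 3.** Run the first tuning on a sample of size $T$. Let $\pi_t(\cdot\mid x)$ be the distribution that the forecaster would use in round $t$ if $x_t$ were $x$. The predictor draws $t$ uniformly and then samples from $\pi_t(\cdot\mid x)$.

For $c\in\mathcal C_B$ and $g\in\{\pm1\}^P$, its population correlation $\mathbb E[c(x)g(\hat p)(z-\hat p)]$ is the average over $t$ of the conditional means of $c(x_t)g(p_t)r_t\in[-1,1]$, given the earlier rounds.

The linear functions bounded by one on $\mathcal D$ have a $1/2$-net of size at most $5^d$ in the supremum norm. The supremum of a linear functional over these functions is at most twice its maximum on the net. We apply the Azuma–Hoeffding inequality and take a union bound over the net and over $g$. With probability at least $1-\delta$, the population error is then at most
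$$\frac{E_1}T+2\sqrt{\frac{2\log(5^d2^{m+1}/\delta)}T}.$$
By Theorem 2, with probability at least $1-2\delta$ this is $O\big(\sqrt{(d+\log(1/\delta))/T}+T^{-1/3}\big)$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

## Appendix B. Proof of Theorem 4

We start with two lemmas. The first is the usual two-point bound.

**Lemma 9.** *Let the contexts be independent and uniform on $n$ cells. In cell $i$, let the outcome be Bernoulli with mean $\mu_i=\beta_i+\eta\xi_i\in[1/4,3/4]$, where the $\xi_i$ are independent uniform signs. If $64T\eta^2\le n$, then every forecaster has*
$$\mathbb E\sum_t\min\big(|\mu(x_t)-p_t|,\eta\big)\ge\eta T/4.$$

**Proof.** Fix $t$, the cell $i$ of $x_t$, and the other signs. The two laws of the past have Kullback–Leibler divergence at most $(T/n)(2\eta)^2(16/3)\le1/3$. By Pinsker's inequality their total variation distance is at most $1/2$. For any forecast, the losses under $\xi_i=1$ and $\xi_i=-1$ sum to at least $\eta$. The average expected loss is therefore at least $\eta/4$. ∎

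The second lemma provides a test that has the sign of a threshold but is a combination of rank-one tests with bounded total weight.

**Lemma 10.** *Let $m\ge1$, $L=\lceil\log_2m\rceil+1$ and $k=\lceil200L^2\log(9m)\rceil$. There are $\omega_1,\dots,\omega_{2k}$ such that the odd functions*
$$\varphi(y)=\frac1k\sum_{i=1}^{2k}\sin(\omega_iy),\qquad\chi(y)=\frac1k\sum_{i=k+1}^{2k}\sin(\omega_iy)$$
*satisfy $\varphi(y)\ge y/(1+y^2)$ and $3/10\le L\chi(y)\le5$ for all $y\in\{\frac12,1,\frac32,\dots,m\}$.*

**Proof.** If $\omega$ is exponential with rate $a$, then $\mathbb E\sin(\omega y)=ay/(a^2+y^2)$. Draw the frequencies independently. Give the first $k$ rate one, and give each of the others a rate chosen uniformly from $1,2,4,\dots,2^{L-1}$.

One of these rates has $y/a\in[1/2,1]$, and every term $ay/(a^2+y^2)$ is at most $\min(y/a,a/y)$. Hence $2/5\le L\,\mathbb E\chi(y)\le4$.

By Hoeffding's inequality, the probability that one of the two half-sums, divided by $k$, deviates from its mean by more than $1/(10L)$ at some $y$ is at most $8me^{-k/(200L^2)}<1$. Any other outcome satisfies the lemma. ∎

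Suppose that each context has a level $u\in\{1,\dots,m\}$, and that the class contains the $4k$ functions $\sin(\omega_iu)$ and $\cos(\omega_iu)$. Expanding the sine of a difference gives, for every function $q:[0,1]\to\mathbb R$,
$$\sum_tr_t\,\varphi\big(u_t-q(p_t)\big)\le4E_1.\tag{7}$$

In the expectations below we replace $r_t$ by its conditional mean $\mu(x_t)-p_t$. The bounds are averages over the signs, so each holds for some fixed choice of signs.

**The term $\sqrt{dT}$.** Let $\mathcal D$ be the standard basis of $\mathbb R^d$, with $\beta_i=1/2$ and $\eta=\sqrt{d/T}/8$. The indicators $c_\pm$ of $\{i:\xi_i=\pm1\}$ belong to $\mathcal C_B$, and
$$\operatorname{sign}(\mu(x)-p)=c_+(x)\operatorname{sign}(\tfrac12+\eta-p)+c_-(x)\operatorname{sign}(\tfrac12-\eta-p).$$
Therefore $2\,\mathbb EE_1\ge\mathbb E\sum_t|\mu(x_t)-p_t|$. Lemma 9 gives $\mathbb EE_1\ge\sqrt{dT}/64$.

**The staircase.** For an integer $1\le J\le d/2$, put
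$$m=\lceil(T/J)^{1/3}\rceil,\qquad\eta=\frac1{8m},\qquad\beta_u=\frac14+(4u-2)\eta.\tag{8}$$
The cells are the pairs $(u,j)$ with $u\le m$ and $j\le J$. They have means $\mu_{uj}=\beta_u+\eta\xi_{uj}$ and unit context vectors
$$x(u,j)=\Big((4k)^{-1/2}(\cos\omega_iu,\sin\omega_iu)_{i\le2k},\ 2^{-1/2}e_j\Big)\in\mathbb R^{4k+J}.$$
If $C_0$ is large enough, then $4k\le d/2$. So these vectors fit in $\mathbb R^d$, and the $4k$ trigonometric functions, whose coefficient vectors have norm $\sqrt{4k}$, lie in $\mathcal C_B$. Lemma 9 applies because $m^3J\ge T$.

**The term $T^{2/3}$.** Take $J=1$ and $q(p)=\frac12+\#\{u:\mu_u\le p\}$. Consecutive means increase by at least $2\eta$. Hence $u-q(p)$ has the sign of $\mu_u-p$ whenever the latter is nonzero.

Write $|u-q(p)|=i+\frac12$. Then $|\mu_u-p|\ge2\eta i$. By Lemma 10, $\varphi(\frac12)\ge\frac25$, and $i\,\varphi(i+\frac12)\ge\frac15$ for $i\ge1$. Thus
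$$(\mu_u-p)\,\varphi(u-q(p))\ge\tfrac25\min(|\mu_u-p|,\eta).$$
With (7) and Lemma 9, this gives $\mathbb EE_1\ge\eta T/40\ge T^{2/3}/640$. Choosing the harder of the two instances proves (a).

**The swap error.** Take $J=\lfloor d/2\rfloor$. Let $v=v(p)$ be a level whose $\beta_v$ is nearest to $p$, and define
$$c_p(u,j)=\tfrac1{35}\Big[\tfrac{20}3L\,\chi(u-v)+\operatorname{sign}(\mu_{vj}-p)\Big].$$
By Lemma 10, $|c_p|\le1$. This function is linear in $x(u,j)$, and its coefficient vector has squared norm at most $((40L/3)^2+2J)/35^2\le d$. So $c_p\in\mathcal C_B$.

If $u\ne v$, the first term in the bracket has modulus at least $2$. Its sign is that of $u-v$, which is also the sign of $\mu_{uj}-p$. If $u=v$, the first term vanishes. In both cases
$$c_p(u,j)(\mu_{uj}-p)\ge|\mu_{uj}-p|/35.$$
Lemma 9 gives $\mathbb EE_1^{\rm sw}\ge\eta T/140\ge J^{1/3}T^{2/3}/2240$, which proves (b). ∎

## Appendix C. Proof of Theorem 5

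Put $J=d/(4\log(2QT))\ge1$. Define $m$, $\eta$ and $\beta_u$ by (8), and let $v(p)$ be the nearest level as above. Let $u_t$ cycle through the levels, so that each occurs at most $2T/m$ times.

Draw independent uniform signs $g_1,\dots,g_m$ and $\xi_1,\dots,\xi_T$. The outcome $z_t$ is Bernoulli with mean $\beta_{u_t}+\eta\xi_t$. The class consists of three parts:

- the set $\mathcal C^0=\{c\in[-1,1]^T:\|c\|_2\le\sqrt d\}$;
- the $4k$ trigonometric functions of $u_t$ from Lemma 10;
- the hidden function $c^*(t)=g_{u_t}\xi_t$.

The set $\mathcal C^0$ is $\mathcal C_B$ for the Dirac kernel on rounds, with $B=\sqrt d$. The first claim therefore follows from Proposition 8 with $\kappa=4k+2$.

For the second claim, fix an oracle for the class without $c^*$. The true oracle gives the same answer unless $c^*$ is strictly better. Call the run of the forecaster with the first oracle the *blind run*.

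**The two runs rarely differ.** Condition on all outcomes and on the forecaster's internal randomness. This fixes the queries of the blind run. The $g_u$ remain uniform and independent of the $\xi_t$. The $\xi_t$ remain independent, with means $|\bar\xi_t|\le4\eta$.

For a fixed unit vector $a$, write
$$\langle a,c^*\rangle=\sum_ta_tg_{u_t}(\xi_t-\bar\xi_t)+\sum_ug_u\sum_{t:u_t=u}a_t\bar\xi_t.$$
Apply Hoeffding's lemma first to $\xi$ given $g$, and then to $g$. With Cauchy–Schwarz on each level, this shows that $\langle a,c^*\rangle$ is sub-Gaussian with variance proxy at most
$$1+16\eta^2\cdot\frac{2T}m\le1+\frac J2\le2J.$$
Hence $\Pr(\langle a,c^*\rangle>\sqrt d)\le e^{-d/(4J)}\le1/(QT)$.

The support function of $\mathcal C^0$ is the infimal convolution of the support functions of the cube and the ball. So every query $a$ splits as $a'+a''$ with
$$\max_{c\in\mathcal C^0}\langle a,c\rangle=\|a'\|_1+\sqrt d\,\|a''\|_2.$$
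Since $\langle a',c^*\rangle\le\|a'\|_1$, the function $c^*$ can be strictly better only if $\langle a'',c^*\rangle>\sqrt d\,\|a''\|_2$. By a union bound over the queries, the two runs differ with probability at most $1/T$.

**The blind run has large error.** In this run $p_t$ is independent of $\xi_t$, and $g$ is independent of all forecasts, outcomes and signs $\xi$. Therefore
$$\mathbb E\big[r_t\,c^*(t)\,g_{v(p_t)}\big]=\eta\Pr\big(v(p_t)=u_t\big).$$
If $|u-v(p)|=i\ge1$, then $\beta_u-p$ has the sign of $u-v(p)$ and modulus at least $2i\eta$. Lemma 10 gives $2i\varphi(i)\ge1$, so
$$\mathbb E\big[r_t\,\varphi(u_t-v(p_t))\big]\ge\eta\Pr\big(v(p_t)\ne u_t\big).$$

We add these two relations and sum over $t$. The first test contributes at most $E_1$, and the second at most $4E_1$ by (7). Thus $5\,\mathbb EE_1\ge\eta T$ in the blind run. Since $E_1\le T$ always, the true run has
$$\mathbb EE_1\ge\frac{\eta T}5-1\ge\frac{J^{1/3}T^{2/3}}{80}-1.$$
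This is an average over $(g,\xi)$, so it holds for some fixed choice of them. ∎
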